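# Sharp Order Bounds for Disturbance-Decoupled Linear Residual Generators in Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*:

We study linear time-invariant filters that estimate a fault in a nonlinear process and are exactly decoupled from disturbances. The known existence conditions test one order at a time, with no indication of where the search may stop. Consider a real analytic process with $n$ states and $p$ outputs whose disturbance-free solutions exist for all positive times. We prove that every stable decoupled filter, even an infinite-dimensional one, is built from parity relations of total degree at most $(p-1)n$. This bound is attained for all $n\ge1$ and $p\ge2$.

For a step fault in a process that settles to steady states, it follows that if any such filter estimates the fault asymptotically, then so does a residual generator of order $(p-1)n$, with arbitrary stable eigenvalues. For polynomial and sinusoidal faults, order $(p-1)n+\kappa-1$ suffices, provided that high derivatives of the outputs are bounded and the basic residuals asymptotically obey a linear differential equation of order $\kappa$ with imaginary roots. On a compact invariant set with arbitrary dynamics, generators of order $\max\{(p-1)n,1\}$ approach the best asymptotic error for step faults over all such filters. In a chemical reactor example, the earlier conditions fail at every order, yet a second-order generator exists.

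*Keywords*: Nonlinear fault diagnosis, linear residual generators, parity relations, minimal polynomial bases, eigenvalue assignment

# 1. Introduction

The response to a process fault depends on its size, so a monitoring system should deliver an estimate as well as an alarm. The estimate must not be corrupted by normal disturbances. Linear filters are attractive for this task, even for nonlinear processes, because they are easy to tune and implement. A designer then needs to know whether such a filter exists and how many states it requires.

For linear processes, these questions are answered through parity relations (Chow & Willsky, 1984) and minimal polynomial bases (Forney, 1975; Frisk & Nyberg, 2001). The degrees of the basic relations do not exceed the state dimension. Recent work on linear processes treats functional observers with unknown inputs (Darouach, 2026) and functional observers of minimum order (Fernando, 2026).

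For nonlinear processes, De Persis and Isidori (2001) developed a geometric theory of nonlinear residual generators. Mohajerin Esfahani and Lygeros (2016) designed linear filters that attenuate the nonlinear terms. Kravaris (2025) bounded the order of functional observers that use nonlinear functions of the output derivatives, in the absence of disturbances. Exact conditions for *linear* functional observers were obtained by Kravaris and Venkateswaran (2021), for decoupled detection by Venkateswaran et al. (2022), and for decoupled estimation by Venkateswaran and Kravaris (2023, 2025).

The last of these papers is our starting point. For a prescribed order and characteristic polynomial, its Propositions 1 and 2 characterize the decoupled generators that reproduce the fault exactly on an invariant manifold. Three questions remain. Failure at one order says nothing about higher orders. Exact reproduction is more than the original requirement of asymptotic estimation. Finally, the eigenvalues are constrained for faults other than steps.

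The present work addresses all three, for analytic processes whose disturbance-free solutions exist for all positive times.

- All stable decoupled linear filters are built from parity relations of total degree at most $(p-1)n$ (Propositions 1 and 2). We know of no earlier bound of this kind for nonlinear processes.
- When high derivatives of the outputs are bounded, we obtain a necessary and sufficient condition for asymptotic estimation itself (Proposition 3).
- If the basic residuals also have a *settling polynomial* of degree $\kappa$, one test at order $(p-1)n+\kappa-1$ decides existence among all stable linear filters, and the eigenvalues are free at that order (Proposition 4, the main result).
- Without a settling polynomial, an order bound still holds for approaching the best possible error, on compact invariant sets. It is lossless for steps and holds up to a factor $n_o$, the order of the fault model, for sinusoids (Proposition 5).
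- The bounds of Propositions 1 and 4 are attained (Proposition 6).

Section 2 formulates the problem and the design conditions. Section 3 proves the results and specializes them to common fault types. Section 4 applies them to a chemical reactor.

# 2. Disturbance-decoupled estimation using a linear filter as a residual generator

Following Venkateswaran and Kravaris (2025), consider the process

$$\dot x=F(x)+G(x)f+\sum_{i=1}^m E_i(x)w_i,\qquad y=H(x)+J(x)f+\sum_{i=1}^m K_i(x)w_i, \tag{2.1}$$

with state $x\in\mathbb R^n$, measurements $y\in\mathbb R^p$ and disturbances $w_i$. The scalar fault comes from an exo-system

$$\dot x_o=Rx_o,\qquad f=Qx_o,\qquad x_o\in\mathbb R^{n_o}. \tag{2.2}$$

We assume that $(Q,R)$ is observable, that the eigenvalues of $R$ lie on the imaginary axis, and that the nonzero ones are simple. Thus $f$ is a polynomial plus sinusoids. The characteristic polynomial of $R$ is denoted by $\chi$.

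Put $\xi=(x,x_o)$ and

$$q(\xi)=Qx_o,\qquad F_e=\begin{bmatrix}F+Gq\\ Rx_o\end{bmatrix},\qquad H_e=H+Jq .$$

Write $L$ for the Lie derivative along $F_e$ and $\partial$ for $d/dt$, so that $\chi(L)q=0$. Each $E_i$ is regarded as a vector field in $\xi$ with zero $x_o$-component. Trajectories with $w=0$ are called *nominal*.

Let $\Xi\subset\mathbb R^{n+n_o}$ be an open state domain and $\Xi_0\subset\Xi$ a nonempty set of initial states. Each result will specify which of the following assumptions it uses.

**(A)** The functions in (2.1) are real analytic on $\Xi$, and the nominal flow $\varphi_t$ maps $\Xi$ into itself for all $t\ge0$.

**(B)** Along each nominal trajectory from $\Xi_0$, all derivatives of $y$ of sufficiently high order are bounded on $[0,\infty)$.

Assumption (B) holds if each of these trajectories stays in a compact subset of $\Xi$. It also allows unbounded additive sensor faults such as ramps.

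A *residual generator of order $s$* is a system

$$\dot z=Az+By,\qquad \hat f=Cz+Dy,\qquad z\in\mathbb R^s, \tag{2.3}$$

with $A$ Hurwitz. Its transfer function is $v(\lambda)/\alpha(\lambda)$, where $\alpha=\lambda^s+\alpha_1\lambda^{s-1}+\dots+\alpha_s$ is the characteristic polynomial of $A$, and $v=v_0+\dots+v_s\lambda^s$ has row coefficients $v_l\in\mathbb R^{1\times p}$. Conversely, every such pair is realized by

$$A=\begin{bmatrix}0&\cdots&0&-\alpha_s\\ 1&\cdots&0&-\alpha_{s-1}\\ &\ddots&&\vdots\\ 0&\cdots&1&-\alpha_1\end{bmatrix},\quad B=\begin{bmatrix}v_0-\alpha_sv_s\\ v_1-\alpha_{s-1}v_s\\ \vdots\\ v_{s-1}-\alpha_1v_s\end{bmatrix},\quad C=[0\ \cdots\ 0\ 1],\quad D=v_s. \tag{2.4}$$

Hurwitz polynomials are taken to be real and monic throughout.

We will compare (2.3) with a larger class. A *stable linear filter* is a convolution $\hat f=W*y$, where $y$ is extended by zero to $t<0$, and $W$ is a row of finite signed measures on $[0,\infty)$ with $\int t^j\,d|W|<\infty$ for every $j$. Its Laplace transform is denoted by $\widetilde W$. This class contains delays and moving averages. It also contains (2.3), whose free response decays and does not depend on $w$.

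The requirements on the estimate are:

(i) $\hat f-f\to0$ along every nominal trajectory from $\Xi_0$.

(ii) For every initial state in $\Xi$ and every locally bounded measurable $w$, the signal $\hat f$ agrees almost everywhere with its nominal value, as long as the solution exists in $\Xi$.

*Design conditions for disturbance decoupling*

For a polynomial row $v$ of degree at most $s$, define

$$T_l=\sum_{\mu=l}^sL^{\mu-l}(v_\mu H_e),\qquad T_{s+1}=0,\qquad \rho_v=T_0=v(L)H_e .$$

We call $v$ a *parity row* if the following identities hold on $\Xi$ for every $i$:

$$v_lK_i+L_{E_i}T_{l+1}=0,\qquad l=0,\dots,s, \tag{2.5}$$

$$L_{E_i}L^j\rho_v=0,\qquad j=0,\dots,n-1. \tag{2.6}$$

Up to the sign of $v$, the conditions of Venkateswaran and Kravaris (2025, Propositions 1 and 2) are (2.5) together with

$$\rho_v=\alpha(L)q\quad\text{identically on }\Xi. \tag{2.7}$$

Identity (2.7) implies (2.6), since its right side depends only on $x_o$.

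# 3. Solution of the design conditions

We first solve (2.5)–(2.6) for all orders at once. This step needs only smooth data.

**Proposition 1:** *For a smooth process (2.1), the parity rows form a free $\mathbb R[\lambda]$-module of some rank $k\le p$. It has a basis $M_1,\dots,M_k$ whose degrees satisfy*

$$\nu_1+\dots+\nu_k\le(p-k)\,n. \tag{3.1}$$

*The matrix $M$ with these rows can be completed to a unimodular $p\times p$ matrix. If all $K_i$ vanish, $n$ can be replaced by $n-1$ in (3.1).*

**Proof**: Let $S$ be the $p\times m$ matrix whose columns are the formal series

$$S_i(\lambda;\xi)=K_i(\xi)+\sum_{j\ge0}L_{E_i}L^jH_e(\xi)\,\lambda^{-j-1}.$$

Collecting powers of $\lambda$ gives

$$vS_i=\sum_{l=0}^s\big(v_lK_i+L_{E_i}T_{l+1}\big)\lambda^l+\sum_{j\ge0}L_{E_i}L^j\rho_v\,\lambda^{-j-1}. \tag{3.2}$$

The *degree* of $vS$ is the highest power whose coefficient, as a function of $(i,\xi)$, is not identically zero.

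*Step 1: a nonzero series $vS$ has degree at least $-n$.* This is the classical relative degree argument (Isidori, 1995, Chapter 4). Suppose that the degree is $-d<0$. Then $L_{E_i}L^j\rho_v\equiv0$ for all $i$ and all $j<d-1$, while $L_{E_i}L^{d-1}\rho_v(\xi^*)\ne0$ for some $i$ and $\xi^*$. For this $i$, put $Z_b=\operatorname{ad}_{F_e}^bE_i$. Since $L_{Z_{b+1}}=LL_{Z_b}-L_{Z_b}L$, induction on $b$ gives

$$L_{Z_b}L^a\rho_v=\begin{cases}0,&a+b<d-1,\\ (-1)^bL_{E_i}L^{d-1}\rho_v,&a+b=d-1.\end{cases}$$

The matrix $[L_{Z_b}L^a\rho_v(\xi^*)]_{0\le a,b<d}$ is therefore nonsingular, so $Z_0,\dots,Z_{d-1}$ are independent at $\xi^*$. They all have zero $x_o$-component, because the exo-system does not depend on $x$. Hence $d\le n$.

It follows from (3.2) that $v$ is a parity row exactly when $vS=0$. In that case (2.6) holds for all $j\ge0$.

*Step 2: choice of basis.* Let $\Lambda=\{vS:v\in\mathbb R[\lambda]^{1\times p}\}$. This module is finitely generated. It is torsion-free, because multiplication by a nonzero polynomial adds its degree. Hence $\Lambda$ is free, of some rank $r$, and the kernel of $v\mapsto vS$ is a direct summand of rank $k=p-r$. Any basis of the kernel can thus be completed to a unimodular matrix.

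By unimodular row operations, choose a row-reduced basis. Such a basis satisfies $\deg\sum_l\gamma_lM_l=\max_l(\deg\gamma_l+\nu_l)$ for all polynomials $\gamma_l$ (Forney, 1975). For large $d$, the parity rows of degree at most $d$ therefore form a real vector space of dimension $k(d+1)-\sum_l\nu_l$.

*Step 3: dimension count.* Let $\Lambda_d$ consist of zero and the elements of $\Lambda$ of degree at most $d$. Suppose that $u_1,\dots,u_h\in\Lambda$ have degree $d$ and that their leading coefficients are linearly independent over $\mathbb R$. If polynomials $a_1,\dots,a_h$ are not all zero and have maximal degree $e$, then the coefficient of $\lambda^{d+e}$ in $\sum a_lu_l$ is nonzero. So the $u_l$ are independent over $\mathbb R[\lambda]$, and $h\le r$. This proves

$$\dim_{\mathbb R}\Lambda_d/\Lambda_{d-1}\le r.$$

By Step 1, $\Lambda_{-n-1}=0$, and so $\dim\Lambda_d\le r(d+n+1)$ for $d\ge -n$. The rows of degree at most $d$ form a space of dimension $p(d+1)$, which is mapped into $\Lambda_d$. Subtracting the dimension of the kernel gives, for large $d$,

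$$r(d+1)+\sum_l\nu_l\le\dim\Lambda_d\le r(d+n+1). \tag{3.3}$$

This is (3.1). If all $K_i$ vanish, the image lies in $\Lambda_{d-1}$, which replaces $n$ by $n-1$. □

From now on we write

$$\nu=\max_l\nu_l\le(p-1)n,\qquad \rho=M(L)H_e,$$

with $\nu=0$ if $k=0$. The components of $\rho$ are the *basic residuals*. Every parity row has the form $v=\gamma M$ for a polynomial row $\gamma$, and then $\rho_v=\gamma(L)\rho$.

*Remark 3.1*: All parity rows are generated by the solutions of (2.5)–(2.6) at the single order $s=(p-1)n$. For polynomial or rational data, this is a finite system of homogeneous linear equations.

The next proposition shows that no other stable linear filter decouples the disturbances.

**Proposition 2:** *Assume (A). A stable linear filter satisfies (ii) if and only if $\widetilde W(\lambda)$ belongs to the row space of $M(\lambda)$ whenever $\operatorname{Re}\lambda\ge0$. In particular, a generator with transfer function $v/\alpha$ satisfies (ii) if and only if $v$ is a parity row.*

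**Proof**: Complete $M$ to a unimodular matrix by rows $P$, and write the inverse as $[V\ \ N]$. Then

$$VM+NP=I,\qquad MN=0. \tag{3.4}$$

The row space condition is therefore equivalent to $\widetilde WN=0$. By uniqueness of the Laplace transform, this means

$$W*N(\partial)\delta=0, \tag{3.5}$$

where $\delta$ is the Dirac measure. For a generator it reads $vN=0$, or $v=(vV)M$. So the second assertion follows from the first.

*Sufficiency*: Let $v$ be a parity row and $\xi(t)$ a disturbed solution. Extend all signals by zero to $t<0$. By (2.5) and the chain rule,

$$v_ly=T_l(\xi(t))-\partial T_{l+1}(\xi(t))+T_{l+1}(\xi(0))\,\delta,\qquad l=0,\dots,s,$$

in the sense of distributions. Applying $\partial^l$ and summing gives

$$v(\partial)y=\rho_v(\xi(t))+\sum_{l=0}^{s-1}T_{l+1}(\xi(0))\,\delta^{(l)}. \tag{3.6}$$

At each point of $\Xi$, the function $t\mapsto L_{E_i}(\rho_v\circ\varphi_t)$ is analytic on $[0,\infty)$. Its derivatives at zero are $L_{E_i}L^j\rho_v=0$, so it vanishes. Consequently, for almost every $\tau\in[0,t]$,

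$$\frac{d}{d\tau}\rho_v\big(\varphi_{t-\tau}(\xi(\tau))\big)=\sum_iw_i(\tau)\,L_{E_i}(\rho_v\circ\varphi_{t-\tau})(\xi(\tau))=0.$$

Thus $\rho_v(\xi(t))=\rho_v(\varphi_t\xi(0))$, and (3.6) does not depend on $w$. By (3.4) and (3.5), $W*y=W*V(\partial)M(\partial)y$, which proves (ii).

*Necessity*: We may assume $r=p-k\ge1$. Fix $\xi\in\Xi$ and $i$. Apply $w_i=\varepsilon u(t)$, with $u$ bounded and the other disturbances zero. On any finite interval, the solution exists for small $\varepsilon$, and the derivative of $y(t)$ at $\varepsilon=0$ is

$$K_i(\varphi_t\xi)u(t)+\int_0^tL_{E_i}(H_e\circ\varphi_{t-\tau})(\varphi_\tau\xi)\,u(\tau)\,d\tau .$$

By (ii), convolution with $W$ annihilates this signal. Letting $u$ run through rectangular pulses of unit area that shrink to $t=0$, we obtain

$$W*g_{i,\xi}=0,\qquad g_{i,\xi}=K_i(\xi)\,\delta+L_{E_i}(H_e\circ\varphi_t)(\xi)\,\mathbf 1_{t\ge0}. \tag{3.7}$$

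Consider the convolution ring of sums of finitely many derivatives of $\delta$ and a function that is smooth on $[0,\infty)$ and zero for $t<0$. The rules

$$\delta^{(j)}\mapsto\lambda^j,\qquad h\mapsto\sum_{j\ge0}h^{(j)}(0)\lambda^{-j-1}$$

define a homomorphism into the field of formal Laurent series in $1/\lambda$. It sends $g_{i,\xi}$ to $S_i(\lambda;\xi)$. The distribution $M(\partial)g_{i,\xi}$ has zero series and an analytic function part, so it is zero. Hence $g_{i,\xi}=N(\partial)P(\partial)g_{i,\xi}$.

By the lower bound in (3.3), some quotient $\Lambda_d/\Lambda_{d-1}$ has dimension exactly $r$. So there are polynomial rows $a_1,\dots,a_r$ such that the series $a_lS$ have the same degree and their leading coefficients are independent functions of $(i,\xi)$. Choose $r$ pairs $(i,\xi)$ at which these functions form a nonsingular matrix. Collect the corresponding columns $g_{i,\xi}$ and $S_i(\lambda;\xi)$ in $p\times r$ matrices $g^*$ and $S^*$.

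The matrix with rows $a_lS^*$ has nonzero determinant, so $S^*$ has rank $r$. Since $S^*=NPS^*$, it follows that $\det(PS^*)\ne0$. The convolution determinant $\Delta$ of $P(\partial)g^*$ is therefore nonzero. Equation (3.7) gives

$$\big(W*N(\partial)\delta\big)*P(\partial)g^*=0,$$

and multiplication by the adjugate gives $(W*N(\partial)\delta)*\Delta=0$. By Titchmarsh's theorem, the convolution algebra of distributions supported in $[0,\infty)$ has no zero divisors (Schwartz, 1966, Chapter VI). This proves (3.5). □

## Fault estimation at a given order

Let $\mathcal Y$ be the real span of the components of $L^jH_e$ and $L^jq$, $j\ge0$. For $g,h\in\mathcal Y$, write

$$g\approx h\quad\text{if}\quad (g-h)(\varphi_t\xi)\to0\ \text{ for every }\xi\in\Xi_0 .$$

We use the Landau–Kolmogorov inequality on a half-line:

$$\|u^{(l)}\|_\infty\le C_{l,j}\|u\|_\infty^{1-l/j}\|u^{(j)}\|_\infty^{l/j},\qquad 0<l<j.$$

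Applied on $[t,\infty)$, it shows that if $u\to0$ and all high derivatives of $u$ are bounded, then every derivative of $u$ tends to zero. Under (B), therefore, $g\approx h$ implies $Lg\approx Lh$. Also, elements of $\mathcal Y$ grow at most polynomially along nominal trajectories from $\Xi_0$.

**Proposition 3:** *Assume (A) and (B), and let $\alpha$ be Hurwitz of degree $s$. A generator with characteristic polynomial $\alpha$ satisfying (i) and (ii) exists if and only if some parity row $v$ of degree at most $s$ satisfies*

$$\rho_v\approx\alpha(L)q. \tag{3.8}$$

*In that case, such a generator also exists for every Hurwitz polynomial of degree at least $s+n_o-1$.*

**Proof**: By Proposition 2, (ii) holds exactly when $v$ is a parity row. Along a nominal trajectory, the error $e=\hat f-f$ satisfies

$$\alpha(\partial)e=(\rho_v-\alpha(L)q)(\varphi_t\xi),\qquad t>0. \tag{3.9}$$

*Necessity*: The derivative $z^{(j)}$ is the state of a stable linear system driven by $y^{(j)}$. So all high derivatives of $e$ are bounded. If $e\to0$, then all its derivatives tend to zero, and (3.9) gives (3.8).

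*Sufficiency*: Under (3.8), equation (3.9) is a stable linear equation whose forcing tends to zero. Hence $e\to0$.

For the last assertion, let $\bar\alpha$ be the desired polynomial. Since $\alpha$ and $\chi$ are coprime, there is a polynomial $\beta$ of degree less than $n_o$ with $\beta\alpha\equiv\bar\alpha\pmod\chi$. The parity row $\beta v$ has degree at most $s+n_o-1$, and $\rho_{\beta v}\approx(\beta\alpha)(L)q=\bar\alpha(L)q$. □

## Order bound and eigenvalue assignment

A *settling polynomial* is a real monic polynomial $\psi$ of degree $\kappa\ge1$, with all its roots on the imaginary axis, such that $\psi(L)\rho\approx0$. This is a condition on the basic residuals only. The process state itself need not settle.

**Proposition 4:** *Assume (A) and (B), and suppose that there is a settling polynomial $\psi$ of degree $\kappa$. The following statements are equivalent.*

*(a) Some stable linear filter, of finite or infinite dimension, satisfies (i) and (ii).*

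*(b) There is a polynomial row $\gamma$ of degree less than $\kappa$ with $\gamma(L)\rho\approx q$.*

*(c) For every Hurwitz $\alpha$ of degree $s\ge\nu+\kappa-1$, there is a generator with characteristic polynomial $\alpha$ satisfying (i) and (ii).*

*In (c), one can use (2.4) with*

$$v=(\alpha\gamma\bmod\psi)\,M. \tag{3.10}$$

*In particular, order $(p-1)n+\kappa-1$ suffices whenever (a) holds.*

**Proof**: (a) ⇒ (b): Put $u=V(L)\rho$, with $V$ as in (3.4). Fix a nominal trajectory from $\Xi_0$, and write $u(t)$ for the value of $u$ along it. Let $\bar y$ be $y$ multiplied by a smooth cutoff that vanishes for $t\le1/2$ and equals one for $t\ge1$. By (3.4) and (3.5),

$$W*\bar y=W*V(\partial)M(\partial)\bar y.$$

Both $y-\bar y$ and $u-V(\partial)M(\partial)\bar y$ are bounded and supported in $[0,1]$. Therefore $W*y-W*u\to0$, and (i) gives $W*u-f\to0$.

Let $b_0,\dots,b_{\kappa-1}$ solve $\psi(\partial)b=0$ with $b_j^{(l)}(0)=\delta_{jl}$ for $0\le l<\kappa$. They grow at most polynomially on $\mathbb R$, since the roots of $\psi$ are imaginary. For $0\le\tau\le t$, variation of constants gives

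$$u(t-\tau)=\sum_{j<\kappa}b_j(-\tau)u^{(j)}(t)+\int_t^{t-\tau}b_{\kappa-1}(t-\tau-\sigma)\,(\psi(\partial)u)(\sigma)\,d\sigma .$$

We have $\psi(\partial)u\to0$. So the last term tends to zero as $t\to\infty$ for fixed $\tau$, and it is bounded by a polynomial in $\tau$ uniformly in $t$. Integrate against $W$ over $[0,t]$ and use dominated convergence. The integrals of the $b_j$ may then be extended to $[0,\infty)$, because their tails decay faster than every power of $t$, whereas $u^{(j)}(t)$ grows at most polynomially. The result is

$$(W*u)(t)=\sum_{j<\kappa}c_ju^{(j)}(t)+o(1),\qquad c_j=\int_{[0,\infty)} b_j(-\tau)\,dW(\tau).$$

The rows $c_j$ do not depend on the trajectory. Hence $q\approx\gamma(L)\rho$ with $\gamma=\sum_jc_j\lambda^jV$. Reducing $\gamma$ modulo $\psi$ gives (b).

(b) ⇒ (c): The row (3.10) is a parity row of degree at most $\nu+\kappa-1\le s$. It satisfies $\rho_v\approx\alpha(L)\gamma(L)\rho\approx\alpha(L)q$, so Proposition 3 applies.

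(c) ⇒ (a) is immediate. □

*Remark 3.2*: The assigned eigenvalues govern the homogeneous part of (3.9). If (3.8) holds but (2.7) does not, the error also contains the response to a decaying forcing term, whose rate depends on the process.

There is a corresponding bound for the exact conditions of Venkateswaran and Kravaris (2025). It needs neither (A) nor (B).

**Proposition 4′:** *For a smooth process, suppose that $\psi(L)\rho=0$ identically for a real monic $\psi$ of degree $\kappa\ge1$. If (2.5) and (2.7) can be satisfied for one Hurwitz polynomial, of any degree, then they can be satisfied for every monic $\alpha$ of degree $s\ge\nu+\kappa-1$.*

*Such a $\psi$ exists if $\Xi=X\times\mathbb R^{n_o}$ with $X$ connected, and the fields $\operatorname{ad}^j_{F_e}E_i$ span $\mathbb R^n\times\{0\}$ on a dense subset of $\Xi$. For step faults one can then take $\psi=\lambda$.*

**Proof**: Suppose that $\gamma(L)\rho=\bar\alpha(L)q$ with $\bar\alpha$ Hurwitz. Choose $\beta$ with $\beta\bar\alpha\equiv1\pmod\chi$. Then $v=(\alpha\beta\gamma\bmod\psi)M$ has degree at most $s$ and satisfies (2.5) and (2.7).

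The functions $L^j\rho$ are annihilated by every $L_{E_i}$, and hence, by induction, by the derivatives along all $\operatorname{ad}^b_{F_e}E_i$. Under the spanning condition, $\rho$ therefore depends only on $x_o$. It is polynomial in $x_o$ by construction. On polynomials in $x_o$ of bounded degree, $L$ is a linear map of a finite-dimensional space, and we take $\psi$ to be its minimal polynomial. For step faults this map is zero. □

## Step faults and additive sensor faults

In two common situations, Proposition 4 gives an explicit test. We assume (A) in both.

*Step faults.* Suppose that every nominal trajectory from $\Xi_0$ converges to an equilibrium in $\Xi$. Multiple steady states are allowed. Then (B) holds, and $\psi=\lambda$ is a settling polynomial. The problem is solvable if and only if there is a constant row $\gamma$ such that

$$\gamma M(0)H_e=f\quad\text{at all these equilibria.} \tag{3.11}$$

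In that case $\alpha(0)\gamma M(\lambda)/\alpha(\lambda)$ is a solution for every Hurwitz $\alpha$ of degree at least $\nu$. Steady-state gain conditions of this type are familiar for linear models (see van der Ploeg et al., 2020). Here (3.11) is necessary for every stable linear filter acting on the nonlinear process.

*Additive sensor faults.* Let $G=0$, let $J$ be constant, and let $\Xi=X\times\mathbb R^{n_o}$ and $\Xi_0=X_0\times\mathbb R^{n_o}$. Suppose that every nominal $x(t)$ from $X_0$ converges to an equilibrium in $X$ at which $H=0$. Then (B) holds and $\rho\approx M(L)Jq$, so $\chi$ is a settling polynomial.

Since $(Q,R)$ is observable and $R$ has no stable eigenvalue, $\beta(L)q\approx0$ holds exactly when $\chi$ divides $\beta$. Condition (b) thus becomes $\gamma MJ\equiv1\pmod\chi$. It is solvable if and only if

$$M(\lambda)J\ne0\quad\text{at every eigenvalue }\lambda\text{ of }R. \tag{3.12}$$

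Order $(p-1)n+n_o-1$ then suffices, with arbitrary stable eigenvalues.

## Processes that do not settle

We now allow arbitrary dynamics, including chaotic dynamics, on a compact set. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_{n_o}$ of $R$ are all simple. Along nominal trajectories, define

$$\mathcal E(W)=\sup_{\xi\in\Xi_0}\limsup_{t\to\infty}|(W*y)(t)-f(t)|,$$

$$\ell_j(c)=\sup_{\xi\in\Xi_0}\limsup_{t\to\infty}\left|\frac1t\int_0^te^{-\lambda_j\tau}\big(cy(\tau)-f(\tau)\big)d\tau\right|,\qquad c\in\mathbb C^{1\times p}.$$

Let $d_j$ be the infimum of $\ell_j$ over the row space of $M(\lambda_j)$. Let $\mathcal E_*$ be the infimum of $\mathcal E$ over all stable linear filters satisfying (ii), and $\mathcal E_s$ its infimum over the generators of order $s$ satisfying (ii).

**Proposition 5:** *Assume (A). Suppose that the eigenvalues of $R$ are simple, and that $\Xi_0$ is compact with $\varphi_t(\Xi_0)\subset\Xi_0$ for $t\ge0$. For every $s\ge\max\{\nu,1\}+n_o-1$,*

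$$\max_jd_j\le\mathcal E_*\le\mathcal E_s\le\sum_jd_j. \tag{3.13}$$

*In particular, $\mathcal E_s\le n_o\mathcal E_*$, and $\mathcal E_s=\mathcal E_*$ for step faults.*

**Proof**: *Lower bound.* If $W$ satisfies (ii), then $c=\widetilde W(\lambda_j)$ lies in the row space of $M(\lambda_j)$ by Proposition 2. Fubini's theorem gives

$$\left|\frac1t\int_0^te^{-\lambda_j\tau}(W*y-cy)\,d\tau\right|\le\|y\|_\infty\int\min\{1,\sigma/t\}\,d|W|(\sigma)\to0 .$$

Hence $d_j\le\ell_j(c)\le\mathcal E(W)$.

*Construction.* Fix $\eta>0$, and choose $c_j=\gamma_jM(\lambda_j)$ with $\ell_j(c_j)<d_j+\eta$. Since $y$ and $f$ are real, we can take conjugate $\gamma_j$ for conjugate eigenvalues, and a real $\gamma_j$ for a zero eigenvalue. Fix a Hurwitz polynomial $a$ of degree $s-n_o$, and put

$$\Phi_j(\lambda)=\frac{a(\lambda_j)\gamma_jM(\lambda)}{a(\lambda)},\qquad \widetilde W_\varepsilon(\lambda)=\sum_j\frac{\varepsilon\,\Phi_j(\lambda)}{\lambda+\varepsilon-\lambda_j},\qquad\varepsilon>0.$$

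The function $\widetilde W_\varepsilon$ is real, and it is proper because $\nu-\deg a\le1$. Over the Hurwitz denominator $a(\lambda)\chi(\lambda+\varepsilon)$, its numerator is a parity row. So it defines a generator of order $s$ satisfying (ii).

Write $\Phi_j=c_j+(\lambda-\lambda_j)\Psi_j$. Here $\Psi_j$ is proper, stable and independent of $\varepsilon$. Then

$$\widetilde W_\varepsilon=\sum_j\frac{\varepsilon c_j}{\lambda+\varepsilon-\lambda_j}+\varepsilon\sum_j\Psi_j\Big(1-\frac{\varepsilon}{\lambda+\varepsilon-\lambda_j}\Big).$$

The last term is the transform of a measure of total variation $O(\varepsilon)$. Decompose $q=\sum_jq_j$ into linear functions of $x_o$ with $Lq_j=\lambda_jq_j$, and put $g_j=c_jH_e-q_j$. Uniformly in $\xi\in\Xi_0$ and $t\ge0$,

$$(W_\varepsilon*y)(t)-f(t)=\sum_j\varepsilon\int_0^te^{(\lambda_j-\varepsilon)\tau}g_j(\varphi_{t-\tau}\xi)\,d\tau-e^{-\varepsilon t}f(t)+O(\varepsilon). \tag{3.14}$$

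*Error estimate.* We use the compactness argument familiar from semi-uniform ergodic theorems (cf. Sturman & Stark, 2000). Replacing $f$ by $q_j(\varphi_\tau\xi)$ does not change $\ell_j$, since the other frequencies average to zero. So each $\xi\in\Xi_0$ has a time $t_\xi\ge1$ with

$$\Big|\int_0^{t_\xi}e^{-\lambda_j\tau}g_j(\varphi_\tau\xi)\,d\tau\Big|<(d_j+\eta)t_\xi .$$

The same time works on a neighborhood of $\xi$, and finitely many such neighborhoods cover $\Xi_0$. By invariance, any trajectory segment splits into pieces of this kind and a remainder of bounded length. Since $|e^{-\lambda_j\tau}|=1$, there is a constant $C_0$ such that

$$\Big|\int_0^{t}e^{-\lambda_j\tau}g_j(\varphi_\tau\xi)\,d\tau\Big|\le(d_j+\eta)t+C_0\qquad(\xi\in\Xi_0,\ t\ge0).$$

Fix $t$, and let $I(\tau)=\int_0^\tau e^{\lambda_j\sigma}g_j(\varphi_{t-\sigma}\xi)\,d\sigma$ for $0\le\tau\le t$. The last inequality, applied from the state $\varphi_{t-\tau}\xi$, gives $|I(\tau)|\le(d_j+\eta)\tau+C_0$. After integration by parts, the $j$-th term of (3.14) has modulus

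$$\Big|\varepsilon e^{-\varepsilon t}I(t)+\varepsilon^2\int_0^te^{-\varepsilon\tau}I(\tau)\,d\tau\Big|\le d_j+\eta+\varepsilon C_0 .$$

Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound. □

The accuracy in this construction is obtained with slow eigenvalues. No eigenvalue assignment is claimed in Proposition 5.

## Sharpness of the bounds

**Proposition 6:** *Let $n\ge1$, $p\ge2$ and $n_o\ge1$. There is a polynomial process with one disturbance and an additive sensor fault with $\chi=\lambda^{n_o}$, having the following properties for $\Xi_0=\Xi=\mathbb R^{n+n_o}$. It satisfies the assumptions of Proposition 4 with $\kappa=n_o$. It has $k=1$ and $\nu=(p-1)n$. The least order of a generator satisfying (i) and (ii), over all stable eigenvalues, is exactly $(p-1)n+n_o-1$.*

**Proof**: Take $(\partial+1)^nx_1=w$, with state $(x_1,\dot x_1,\dots,x_1^{(n-1)})$. Put $a_l=(\lambda-l)^n$ and $a=a_1\cdots a_{p-1}$, and define

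$$y_l=a_l(\partial)\big(x_1^{\,l}\big)\quad(1\le l<p),\qquad y_p=f+\sum_{l<p}x_1^{\,l}.$$

For $l<p$, the output $y_l$ is a polynomial in the state plus $l\,x_1^{l-1}w$. So the process has the form (2.1). Its nominal state tends to zero and $H(0)=0$, so it belongs to the additive sensor case above.

Let $Z_l=\sum_{j\ge0}L_{E_1}L^j(x_1^{\,l})\lambda^{-j-1}$. Its leading term is $l\,x_1^{l-1}\lambda^{-n}$. These leading coefficients are independent over $\mathbb R$. As in Step 3 of Proposition 1, $Z_1,\dots,Z_{p-1}$ are therefore independent over $\mathbb R[\lambda]$. For a row with entries $v^{(1)},\dots,v^{(p)}$,

$$vS=\sum_{l<p}\big(v^{(l)}a_l+v^{(p)}\big)Z_l .$$

This vanishes exactly when $v^{(l)}a_l=-v^{(p)}$ for every $l<p$. The $a_l$ are pairwise coprime, so the parity rows are the multiples of

$$M=[\,-a/a_1,\ \dots,\ -a/a_{p-1},\ a\,].$$

Thus $k=1$, $\nu=(p-1)n$ and $\rho=a(L)q$. Since $a(0)\ne0$, condition (3.12) holds, and order $(p-1)n+n_o-1$ suffices.

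Conversely, by Proposition 3, any solution has $v=\gamma M$ with $\gamma a\equiv\alpha\pmod{\lambda^{n_o}}$. All Taylor coefficients of

$$\frac{a(0)}{a(\lambda)}=\prod_{l<p}(1-\lambda/l)^{-n}$$

are positive, and a Hurwitz polynomial has positive coefficients. So the coefficient of $\lambda^{n_o-1}$ in $\alpha/a$ is nonzero. Hence $\deg\gamma\ge n_o-1$, and $s\ge\deg v\ge(p-1)n+n_o-1$. □

A nonlinear process can therefore require a generator with many more states than the process itself has. In this example, every decoupled generator of order below $(p-1)n$ has zero transfer function.

*Remark 3.3*: The term $\kappa-1$ in Proposition 4 cannot be replaced by a function of $n$, $p$ and $n_o$. Take a step fault, no disturbances, and

$$\dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad y=f+\sum_{j=1}^{N_0}\operatorname{Re}(x_1+\mathrm ix_2)^j,$$

with $\Xi_0=\{x_1^2+x_2^2=1,\ |f|\le1\}$. Here $M=1$, $\nu=0$ and $\psi=\lambda\prod_{j=1}^{N_0}(\lambda^2+j^2)$. Condition (3.8) says that $v(\pm\mathrm ij)=0$ for $1\le j\le N_0$ and $v(0)=\alpha(0)\ne0$. The least order is thus $2N_0=\nu+\kappa-1$. By Proposition 5, however, any positive error tolerance can be met at order one.

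# 4. Application: Estimation of a drifting sensor fault in a chemical reactor

Consider the jacketed N-oxidation reactor of Venkateswaran and Kravaris (2025). We add an unmeasured feed tank, in which reactant A is lost through a second-order side reaction. In deviations from a nominal steady state, the model is

$$\begin{aligned}
\dot\eta&=-a\eta-b\eta^2,\\
\dot c_A&=d(\eta-c_A)-(\Delta\mathcal R+w_1),\\
\dot c_B&=-dc_B-(\Delta\mathcal R+w_1),\\
\dot\theta&=-d\theta+\beta(\Delta\mathcal R+w_1)-h(\theta-\theta_J),\\
\dot\theta_J&=d_J(w_2-\theta_J)+h_J(\theta-\theta_J),\\
y&=(c_A+f,\ \theta,\ \theta_J)^{\mathsf T}.
\end{aligned} \tag{4.1}$$

Here $\eta$ is the feed concentration, $c_A$ and $c_B$ are the reactor concentrations, and $\theta$ and $\theta_J$ are the reactor and jacket temperatures. All constants are positive, and $d$ is the dilution rate. The term $\Delta\mathcal R$ is the deviation of the reaction rate. The disturbances are a rate uncertainty $w_1$ and a coolant inlet upset $w_2$. The sensor fault $f$ is a ramp.

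Let $\Xi=\Xi_0$ be the set on which the absolute concentrations and temperatures are positive, with $x_o$ arbitrary. In absolute variables, the reaction rate of the cited model is analytic and lies between zero and a constant multiple of $c_Ac_B$. The feed concentration converges monotonically to its positive steady value. Along a nominal trajectory, the concentrations therefore stay bounded and bounded away from zero. The same holds for the temperatures, which obey a stable positive linear system with bounded inputs that are bounded away from zero. So (A) and (B) hold.

The series $S_1$ and $S_2$ begin with $(-1,\beta,0)^{\mathsf T}/\lambda$ and $(0,0,d_J)^{\mathsf T}/\lambda$. These are independent, so $k\le1$. Direct substitution gives the parity row and residual

$$M=\Big[\lambda+d,\ \ \frac{\lambda+d+h}{\beta},\ \ -\frac h\beta\Big],\qquad \rho=(L+d)q+d\eta. \tag{4.2}$$

Since its last entry is a nonzero constant, $M$ generates all parity rows.

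*The exact condition fails at every order.* Suppose that $v=\gamma M$ satisfies (2.7). Setting $x_o=0$ gives $\gamma(L)\eta=0$. But $L^j\eta$ is a polynomial in $\eta$ of degree $j+1$, so $\gamma=0$. Then $\alpha(L)q=0$, which is impossible for a Hurwitz $\alpha$.

*The estimation problem is nevertheless solvable.* Since $\eta\to0$, we have $\rho\approx(L+d)q$. Thus $\lambda^2$ is a settling polynomial, whether or not the reactor approaches a steady state. Condition (b) holds with $\gamma=1/d-\lambda/d^2$. For any $\alpha_1,\alpha_2>0$, formula (3.10) gives the generator

$$\widetilde W(\lambda)=\frac{\dfrac{\alpha_2}{d}+\Big(\dfrac{\alpha_1}{d}-\dfrac{\alpha_2}{d^2}\Big)\lambda}{\lambda^2+\alpha_1\lambda+\alpha_2}\;M(\lambda). \tag{4.3}$$

At order one, (3.8) requires $\gamma(\lambda+d)\equiv\lambda+\alpha_1\pmod{\lambda^2}$ with $\gamma$ constant, which forces $\alpha_1=d$. Two is therefore the least order at which the eigenvalues can be chosen freely.

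Without the feed tank, (4.1) is the original reactor. The forced eigenvalue $-d$ is then the one found by Venkateswaran and Kravaris (2025), and (4.3) removes this restriction with one additional state.

# 5. Conclusions

For analytic processes with a forward complete nominal flow, linear disturbance decoupling is described completely by parity relations of total degree at most $(p-1)n$, and this bound is sharp. With bounded high output derivatives and a settling polynomial of degree $\kappa$, existence of a stable linear fault estimator is decided at order $(p-1)n+\kappa-1$, where the eigenvalues are free. On compact invariant sets, order $\max\{(p-1)n,1\}$ approaches the optimal error for step faults, with no settling assumption. The reactor example shows that the resulting condition is strictly weaker than the exact invariant manifold condition. Generators with nonlinear output injection are not covered by these bounds.

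# References

Chow, E. Y., & Willsky, A. S. (1984). Analytical redundancy and the design of robust failure detection systems. *IEEE Transactions on Automatic Control*, 29, 603–614.

Darouach, M. (2026). Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs. arXiv:2611.27296.

De Persis, C., & Isidori, A. (2001). A geometric approach to nonlinear fault detection and isolation. *IEEE Transactions on Automatic Control*, 46, 853–865.

Fernando, T. (2026). Complete characterization of minimum-order functional observers from Darouach to Luenberger. arXiv:2609.37992.

Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13, 493–520.

Frisk, E., & Nyberg, M. (2001). A minimal polynomial basis solution to residual generation for fault diagnosis in linear systems. *Automatica*, 37, 1417–1424.

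Isidori, A. (1995). *Nonlinear Control Systems* (3rd ed.). Springer.

Kravaris, C. (2025). On functional observability of nonlinear systems and the design of functional observers with assignable error dynamics. arXiv:2501.00167.

Kravaris, C., & Venkateswaran, S. (2021). Functional observers with linear error dynamics for nonlinear systems. *Systems & Control Letters*, 157, 105021.

Mohajerin Esfahani, P., & Lygeros, J. (2016). A tractable fault detection and isolation approach for nonlinear systems with probabilistic performance. *IEEE Transactions on Automatic Control*, 61, 633–647.

Schwartz, L. (1966). *Théorie des distributions*. Hermann.

Sturman, R., & Stark, J. (2000). Semi-uniform ergodic theorems and applications to forced systems. *Nonlinearity*, 13, 113–143.

van der Ploeg, C., Alirezaei, M., van de Wouw, N., & Mohajerin Esfahani, P. (2020). Multiple faults estimation in dynamical systems: Tractable design and performance bounds. arXiv:2011.13730.

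Venkateswaran, S., & Kravaris, C. (2023). Disturbance decoupled functional observers for fault estimation in nonlinear systems. arXiv:2307.09359.

Venkateswaran, S., & Kravaris, C. (2025). Design of linear residual generators for combined fault detection and estimation in nonlinear systems. arXiv:2512.24484.

Venkateswaran, S., Liu, Q., Wilhite, B. A., & Kravaris, C. (2022). Design of linear residual generators for fault detection and isolation in nonlinear systems. *International Journal of Control*, 95, 804–820.
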